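\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{Diag}
\def\T{{\mathrm T}}
\def\bbO{\mathbb{O}}
\def\bbR{\mathbb{R}}
\def\cR{\mathcal{R}}
\def\cB{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\title[SCF for Orthogonal CCA by Completing One Square]{Convergence of the SCF Iteration for\\ Orthogonal Canonical Correlation Analysis\\ by Completing One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Zhang, Wang, Bai and Li that their self-consistent-field (SCF) iteration for orthogonal canonical correlation analysis (OCCA) converges globally to KKT points. Existing proofs compare the objective with the trace optimized in an SCF step through a chain of inequalities. We observe that, after scaling, the two differ by exactly one square. Nonnegativity of the square gives monotonicity and the optimality conditions at every accumulation point. Its vanishing gives convergence of the whole sequence under the original isolation and rank hypotheses, with no eigenvalue gap and no perturbation theory. We also recover the convergence of subspaces in the rank-deficient case and the local estimate with its original constant.
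\end{abstract}

\maketitle

\section{Introduction}

Orthogonal canonical correlation analysis (OCCA) \cite{CG} seeks two matrices with orthonormal columns that maximize the correlation between two projected data sets. When one of them is held fixed, the other solves
\begin{equation}\label{eq:prob}
\max_{G\in\bbO^{n\times k}}\eta(G),\qquad
\eta(G):=\frac{\tr^2(G^\T D)}{\tr(G^\T AG)},
\end{equation}
where $A\succ0$, $0\ne D\in\bbR^{n\times k}$ and $1\le k<n$.

Zhang, Wang, Bai and Li \cite{ZWBL} introduced a self-consistent-field (SCF) iteration for \eqref{eq:prob}. Their main theorem \cite[Theorem~5]{ZWBL} says that the objective increases along the iteration, and that an accumulation point with an eigenvalue gap is a KKT point which also meets a necessary condition for global optimality. Its companion \cite[Theorem~6]{ZWBL} concerns convergence of the whole sequence. Our goal is to prove both theorems from scratch, as simply as we can.

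\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We give an identity (Lemma~\ref{lem:square}) that is proved by expanding one square. The main theorem (Theorem~\ref{thm:main}) follows from it in a few lines. The proof uses no convexity, no von Neumann or trace-norm inequality, and no perturbation bound.
\item The equality case of the same identity gives convergence of the iterates in the full-rank case, without an eigenvalue gap (Theorem~\ref{thm:whole}). It also gives the semidefiniteness condition at a global maximizer (Theorem~\ref{thm:global}).
\end{itemize}

\noindent\textbf{Paper organization.}
Section~\ref{sec:related} reviews the earlier proofs and the ideas we borrow. Section~\ref{sec:scf} contains the identity and the convergence analysis. Section~\ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notation.}
We write $\bbO^{n\times k}=\{X\in\bbR^{n\times k}:X^\T X=I_k\}$. A matrix $B$ has column space $\cR(B)$, singular values $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, and spectral, Frobenius and trace norms $\|B\|_2$, $\|B\|_{\rm F}$ and $\|B\|_{\tr}$. For square $B$, $\sym(B)=(B+B^\T)/2$. The relations $B\succeq0$ and $B\succ0$ include symmetry. Eigenvalues of a symmetric matrix are listed in \emph{increasing} order, $\lambda_1\le\dots\le\lambda_n$. The distance $\dist_{\tr}$ between two $k$-dimensional subspaces is the sum of the sines of their canonical angles. Statement numbers in citations refer to the arXiv versions.

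\section{Related Work}\label{sec:related}

\subsection{Earlier convergence proofs}
The arXiv text of \cite{ZWBL} that we follow states its theorems without proofs, so we compare with the later treatments, both of which cover more general objectives.

Wang, Zhang and Li \cite{WZL} extend the analysis of \cite{ZWBL} to a family of trace ratios. Their monotonicity proof has three stages: an estimate with a scalar correction term whose sign must be controlled, a bound on the mixed term by von Neumann's trace inequality, and a maximization over the bases of the new subspace \cite[Lemma~2.1, Theorems~2.2 and~2.3]{WZL}. A separate study of the maximizing bases \cite[Section~3]{WZL} shows when a subspace determines its basis. Teng and Li \cite{TL} study how such a basis varies with the subspace, and Lu and Li \cite{LL} obtain sharp local rates.

The simplest proof known to us comes from specializing Li's general theory \cite[Sections~6--8]{Li}, summarized in \cite[Section~2]{LWZB}. One verifies that the two traces in \eqref{eq:prob} are ``atomic functions'', which for $\tr(G^\T D)$ is a trace-norm inequality. One then combines them by the convexity of $x^2/y$, under a sign condition on a partial derivative. This theory already treats accumulation points without an eigenvalue gap, so we claim no novelty for that feature of Theorem~\ref{thm:main}.

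Both routes bound the gain in the objective from below by a gain in a trace. Such a bound contains no distance between consecutive iterates. To reach the whole sequence, one customarily adds an eigenvalue gap to control the subspaces, and properties of polar factors to control their bases. Lemma~\ref{lem:square} replaces the chain of inequalities by one expansion. In the full-rank case it also replaces both of these additional steps, because its remainder measures the distance between the iterates.

\subsection{Ideas used here}
Completing a square is familiar for each half of our problem. For the scalar ratio $x^2/y$ it is the quadratic transform of fractional programming \cite{SY}. For a linear function on $\bbO^{n\times k}$ it gives the usual sufficient-increase inequality for a polar step; see \cite[Section~6]{So} for a recent use of that inequality. What we have not seen before is that, for \eqref{eq:prob}, the two remainders merge into a single square.

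Studying an SCF iteration through a function of two consecutive iterates goes back to Canc\`es and Le~Bris \cite{CL}. Passing to the limit in a surrogate inequality is standard for minorization--maximization methods \cite{LWLZ}. Our treatment of an isolated accumulation point is a variant of the argument of \cite[Lemma~4.10]{MS}. We also use Fan's trace principle \cite{Fan} and, for the local estimate only, the $\sin\Theta$ argument of Davis and Kahan \cite{DK}. Both are reproved below.

\section{The SCF iteration for \eqref{eq:prob}}\label{sec:scf}

\subsection{The nonlinear eigenvalue problem}
As in \cite{ZWBL}, put $\phi_A(G)=\tr(G^\T AG)>0$ and $\phi_D(G)=\tr(G^\T D)$. When $\phi_D(G)\neq0$, that is, when $\eta(G)>0$, put
\[
\xi(G)=\frac{\phi_A(G)}{\phi_D(G)},\qquad E(G)=A-\xi(G)\,(DG^\T+GD^\T).
\]
The KKT conditions for \eqref{eq:prob} at such a point are
\begin{equation}\label{eq:kkt}
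G^\T D=D^\T G,\qquad AG-\xi(G)D=G\,\sym\bigl(G^\T AG-\xi(G)G^\T D\bigr).
\end{equation}

Call $X\in\bbO^{n\times k}$ a \emph{lowest eigenbasis} of a symmetric matrix $B$ if $\cR(X)$ is an invariant subspace of $B$ belonging to its $k$ smallest eigenvalues. Fan's principle says that \emph{the lowest eigenbases of $B$ are exactly the minimizers of $\tr(X^\T BX)$ over $\bbO^{n\times k}$}. To recall why, take orthonormal eigenvectors $u_i$ of $B$. The numbers $p_i=\|X^\T u_i\|_2^2$ lie in $[0,1]$ and sum to $k$, so
\[
\tr(X^\T BX)-\sum_{i\le k}\lambda_i=\sum_{i\le k}(\lambda_k-\lambda_i)(1-p_i)+\sum_{i>k}(\lambda_i-\lambda_k)p_i\ge0 .
\]
Equality means that $\cR(X)$ contains every $u_i$ with $\lambda_i<\lambda_k$ and is orthogonal to every $u_i$ with $\lambda_i>\lambda_k$.

Call $H\in\bbO^{n\times k}$ \emph{aligned} if $H^\T D\succeq0$. Every $X\in\bbO^{n\times k}$ can be aligned without changing its column space: if $X^\T D=U\Sigma V^\T$ is a full SVD, then $H=XUV^\T$ has $H^\T D=V\Sigma V^\T\succeq0$.

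\begin{algo}[{the SCF iteration \cite[Algorithm~2]{ZWBL}}]\label{alg:scf}
Start from any $G_0\in\bbO^{n\times k}$ at which $E$ is defined, i.e., $\phi_D(G_0)\ne0$. For $\nu=0,1,\dots$, take a lowest eigenbasis of $E(G_\nu)$ and align it to obtain $G_{\nu+1}$.
\end{algo}

Any freedom in the eigenbasis or in the SVD may be resolved arbitrarily.

\subsection{One square}
For $G,X\in\bbO^{n\times k}$ with $\eta(G)>0$, write $t=1/\xi(G)$ and define
\begin{equation}\label{eq:h}
h(G,X):=-t^2\tr\bigl(X^\T E(G)X\bigr)=2t\tr(X^\T DG^\T X)-t^2\phi_A(X).
\end{equation}
This function is continuous, depends on $X$ only through $\cR(X)$, and satisfies $h(G,G)=\eta(G)$. By Fan's principle, the maximizers of $h(G,\cdot)$ are the lowest eigenbases of $E(G)$.

\begin{lemma}\label{lem:square}
Let $G,H\in\bbO^{n\times k}$ with $\eta(G)>0$ and $S:=H^\T D\succeq0$. If $S\ne0$, then
\begin{equation}\label{eq:square}
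\boxed{\ \eta(H)-h(G,H)=\xi(H)\,\Bigl\|\Bigl(\frac{G}{\xi(G)}-\frac{H}{\xi(H)}\Bigr)S^{1/2}\Bigr\|_{\rm F}^2 .\ }
\end{equation}
In all cases, $h(G,H)\le\eta(H)$.
\end{lemma}

\begin{proof}
Let $t=1/\xi(G)$. If $S\ne0$, let $s=1/\xi(H)=\tr(S)/\phi_A(H)>0$. Since $G^\T G=H^\T H=I_k$ and $S$ is symmetric,
\[
\frac1s\bigl\|(tG-sH)S^{1/2}\bigr\|_{\rm F}^2
=s\tr(S)+\frac{t^2}{s}\tr(S)-2t\tr(SG^\T H).
\]
The first term is $\eta(H)$ and the second is $t^2\phi_A(H)$, so \eqref{eq:h} gives \eqref{eq:square}. If $S=0$, then $h(G,H)=-t^2\phi_A(H)<0=\eta(H)$.
\end{proof}

\subsection{Convergence analysis}
The following is \cite[Theorem~5]{ZWBL}, without the gap hypothesis in item~(v).

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:scf} is well defined, and its iterates have the following properties.
\begin{itemize}
\item[(i)] For $\nu\ge1$, $D^\T G_\nu\succeq0$ and $\tr(G_\nu^\T D)=\sum_{j=1}^k\sigma_j(G_\nu^\T D)$.
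\item[(ii)] The values $\eta(G_\nu)$ are nondecreasing and converge to some $\eta_*>0$.
\item[(iii)] If $\tr(G_{\nu+1}^\T E(G_\nu)G_{\nu+1})<\tr(G_\nu^\T E(G_\nu)G_\nu)$, then $\eta(G_{\nu+1})>\eta(G_\nu)$.
\item[(iv)] The sequence $\{G_\nu\}$ has an accumulation point.
\item[(v)] Every accumulation point $G_*$ is a lowest eigenbasis of $E(G_*)$, has $G_*^\T D\succeq0$, and satisfies the KKT conditions \eqref{eq:kkt}.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose $\eta(G_\nu)>0$, as holds for $\nu=0$. Then $G_{\nu+1}$ is defined, maximizes $h(G_\nu,\cdot)$, and is aligned. By Lemma~\ref{lem:square},
\begin{equation}\label{eq:chain}
\eta(G_\nu)=h(G_\nu,G_\nu)\le\max_X h(G_\nu,X)=h(G_\nu,G_{\nu+1})\le\eta(G_{\nu+1}).
\end{equation}
By induction all iterates are defined. Alignment gives (i). The chain \eqref{eq:chain} and the compactness of $\bbO^{n\times k}$ give (ii) and (iv). The hypothesis of (iii) says that the first inequality in \eqref{eq:chain} is strict.

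For (v), continuity gives $\eta(G_*)=\eta_*>0$ and $G_*^\T D\succeq0$. By \eqref{eq:chain}, $h(G_\nu,X)\le\eta_*$ for all $\nu$ and $X$. Along a subsequence converging to $G_*$ we obtain
\begin{equation}\label{eq:limit}
h(G_*,X)\le\eta_*=h(G_*,G_*)\qquad\text{for all }X\in\bbO^{n\times k}.
\end{equation}
So $G_*$ is a lowest eigenbasis of $E(G_*)$. In particular $E(G_*)G_*=G_*G_*^\T E(G_*)G_*$, which expands to
\[
AG_*-\xi(G_*)D=G_*\bigl(G_*^\T AG_*-\xi(G_*)G_*^\T D\bigr).
\]
This is \eqref{eq:kkt}, because $G_*^\T D$ is symmetric.
\end{proof}

\begin{remark}
The sign of $\phi_D(G_0)$ plays no role. Items (i)--(iv) also hold for an inexact eigensolver, since they need only an aligned $G_{\nu+1}$ with $h(G_\nu,G_{\nu+1})\ge h(G_\nu,G_\nu)$.
\end{remark}

The proof of the main theorem is now complete. The next two subsections derive the results that accompany it in \cite{ZWBL}.

\subsection{Global maximizers}
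The properties in Theorem~\ref{thm:main}(v) are, up to the sign of $G$, necessary for global optimality. This is \cite[Theorem~3]{ZWBL}.

\begin{theorem}\label{thm:global}
A global maximizer $G$ of \eqref{eq:prob} is a lowest eigenbasis of $E(G)$, and either $G^\T D\succeq0$ or $-G^\T D\succeq0$.
\end{theorem}

\begin{proof}
Since $D\ne0$, we have $\eta(G)>0$. Given $X$, align it to get $H$. Then
\[
h(G,X)=h(G,H)\le\eta(H)\le\eta(G)=h(G,G),
\]
which proves the first claim. For $X=G$ equality holds throughout, so $S=H^\T D\ne0$ and the square in \eqref{eq:square} vanishes. Thus $GS/\xi(G)=HS/\xi(H)$. As $HS=HH^\T D=GG^\T D$, the matrix $G^\T D$ is a scalar multiple of $S\succeq0$.
\end{proof}

\subsection{Convergence of the whole sequence}
Let $\|A\|_{(k)}$ and $\omega_k(A)$ be the sums of the $k$ largest and of the $k$ smallest eigenvalues of $A$. The next theorem recovers \cite[Theorem~6]{ZWBL}; Example~\ref{eg:gap} explains the hypothesis in item~(i).

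\begin{theorem}\label{thm:whole}
Let $G_*$ be an accumulation point of $\{G_\nu\}$ such that $\cR_*:=\cR(G_*)$ is an isolated accumulation point of $\{\cR(G_\nu)\}$. Put $\zeta=\lambda_{k+1}(E(G_*))-\lambda_k(E(G_*))$.
\begin{itemize}
\item[(i)] If $\rank(G_*^\T D)=k$ or $\zeta>0$, then $\cR(G_\nu)\to\cR_*$.
\item[(ii)] If $\rank(G_*^\T D)=k$, then $G_\nu\to G_*$.
\item[(iii)] If $G_\nu\to G_*$ and $\zeta>0$, then for all large $\nu$
\[
\dist_{\tr}(\cR_*,\cR(G_{\nu+1}))\le c_0\|G_\nu-G_*\|_{\tr},
\]
where, with $b=\sqrt{\|A\|_{(k)}/\eta_*}$,
\[
c_0=\frac{3\|D\|_2}{\zeta}\Bigl(b+2k\,\frac{\|A\|_2+b\|D\|_2}{\sqrt{\eta_*\,\omega_k(A)}}\Bigr).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Call $(G,H)$ a \emph{limit pair} if it is an accumulation point of $\{(G_\nu,G_{\nu+1})\}$. By \eqref{eq:chain}, every limit pair has $h(G,H)=\eta_*$.

Choose a closed ball $\cB$ of positive radius about $\cR_*$ that contains no other accumulation point of $\{\cR(G_\nu)\}$. If $\cR(G_\nu)\not\to\cR_*$, the sequence enters and leaves $\cB$ infinitely often. By compactness there are then both an \emph{entering} limit pair, with $\cR(G)\ne\cR_*=\cR(H)$, and a \emph{leaving} limit pair, with $\cR(G)=\cR_*\ne\cR(H)$. For (i) it suffices to exclude one of the two.

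\smallskip
\emph{The case $\rank(G_*^\T D)=k$.}
For accumulation points $G,H$ of $\{G_\nu\}$,
\begin{equation}\label{eq:rigid}
h(G,H)=\eta_*\ \text{ and }\ \cR(H)=\cR_*\quad\Longrightarrow\quad G=H.
\end{equation}
Indeed, the square in \eqref{eq:square} vanishes and $H^\T D$ is nonsingular. So $G$ is a positive multiple of $H$, and both have orthonormal columns. Now \eqref{eq:rigid} excludes an entering pair, whence $\cR(G_\nu)\to\cR_*$. Every accumulation point $G$ therefore has $h(G,G_*)=h(G,G)=\eta_*$, and \eqref{eq:rigid} gives $G=G_*$. This proves (ii) as well.

\smallskip
\emph{The case $\zeta>0$.}
Let $P$ be the orthogonal projector onto $\cR_*$, and let $G$ be any accumulation point with $\cR(G)=\cR_*$. By Theorem~\ref{thm:main}(v), $E(G)$ commutes with $P$, so
\[
E(G)=PAP+(I-P)A(I-P)-2\xi(G)N,\qquad N:=G(G^\T D)G^\T\succeq0.
\]
Here $N^2=NN^\T=PDD^\T P$ and $\xi(G)=\tr(PA)/\tr(N)$. Thus $P$ determines $E(G)$, that is, $E(G)=E(G_*)$. If $(G,H)$ is a limit pair, then $h(G,H)=\eta_*$, and \eqref{eq:limit} applied to $G$ shows that $H$ is a lowest eigenbasis of this matrix. Since $\zeta>0$, we get $\cR(H)=\cR_*$. This excludes a leaving pair.

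\smallskip
\emph{The estimate} (iii).
Write $G=G_\nu$, $H=G_{\nu+1}$, $\Delta=G-G_*$, $\xi=\xi(G)$ and $\xi_*=\xi(G_*)$. We use the inequality $|\tr(X^\T Y)|\le\|X\|_{\tr}\|Y\|_2$. Complete $G_*$ to an orthogonal matrix $[G_*,G_\perp]$ and put $Z=G_\perp^\T H$, so that $\|Z\|_{\tr}=\dist_{\tr}(\cR_*,\cR(H))$. As $G_*$ and $H$ are lowest eigenbases of $E(G_*)$ and $E(G)$,
\[
\Lambda_\perp Z-Z\Lambda=G_\perp^\T\bigl(E(G_*)-E(G)\bigr)H,
\]
where $\Lambda_\perp=G_\perp^\T E(G_*)G_\perp\succeq\lambda_{k+1}(E(G_*))I$ and $\Lambda=H^\T E(G)H\preceq\lambda_k(E(G))I$. Multiply by $u_i^\T$ on the left and $v_i$ on the right, where $(u_i,v_i)$ are the singular vector pairs of $Z$, and sum over $i$. With $\zeta_\nu:=\lambda_{k+1}(E(G_*))-\lambda_k(E(G_\nu))\to\zeta$, this gives
\begin{align*}
\zeta_\nu\|Z\|_{\tr}\le\|E(G)-E(G_*)\|_{\tr}
&\le2\|D\|_2\,\|\xi G-\xi_*G_*\|_{\tr}\\
&\le2\|D\|_2\bigl(\xi_*\|\Delta\|_{\tr}+k|\xi-\xi_*|\bigr).
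\end{align*}
Moreover, $(\xi-\xi_*)\phi_D(G)=\tr\bigl(\Delta^\T[A(G+G_*)-\xi_*D]\bigr)$. So for large $\nu$ we have $\|Z\|_{\tr}\le\gamma_\nu\|\Delta\|_{\tr}$ with
\[
\gamma_\nu=\frac{2\|D\|_2}{\zeta_\nu}\Bigl(\xi_*+k\,\frac{2\|A\|_2+\xi_*\|D\|_2}{\phi_D(G_\nu)}\Bigr).
\]
By Fan's principle, $\omega_k(A)\le\phi_A(G_*)\le\|A\|_{(k)}$. Hence $\xi_*=\sqrt{\phi_A(G_*)/\eta_*}\le b$ and $\phi_D(G_*)=\sqrt{\eta_*\phi_A(G_*)}\ge\sqrt{\eta_*\omega_k(A)}$. It follows that $\lim\gamma_\nu\le\frac23c_0<c_0$.
\end{proof}

In \cite[Theorem~6]{ZWBL} the condition $\zeta>0$ appears only at the end of the statement, with the constant $c_0$. If it is read as a standing hypothesis, Theorem~\ref{thm:whole} contains that theorem in full. If it is attached only to $c_0$, the second item of that theorem is still covered, but its first item, which then assumes isolation alone, is false.

\begin{example}\label{eg:gap}
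Take $n=3$, $k=2$, $A=I_3$ and $D=[e_1,0]$. For every unit vector $v\perp e_1$, the matrix $G=[e_1,v]$ is aligned and is a lowest eigenbasis of $E(G)=\diag(-3,1,1)$. So Algorithm~\ref{alg:scf} may alternate between $[e_1,e_2]$ and $[e_1,e_3]$. The column spaces then have two isolated accumulation points and do not converge.
\end{example}

\section{Conclusion}\label{sec:concl}
The OCCA objective exceeds the scaled trace maximized in an SCF step by the single square \eqref{eq:square}. The sign of this square proves the global convergence theorem of \cite{ZWBL}, and its equality case proves convergence of the iterates under the isolation and rank hypotheses. An eigenvalue gap is used only for rank-deficient limits and for the local estimate. The identity relies on the particular form of \eqref{eq:prob}, and we make no claim about the wider classes of objectives treated in \cite{Li,WZL}.

\end{document}
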